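# Full-Data Cox Regression with Time-Dependent Coefficients in Nearly Linear Time

Claude

*Autonomous unpublished manuscript*

## Abstract

A time-dependent coefficient turns a survival dataset of $n$ rows into a table with one pseudo-observation for each failure and each row at risk. The size of this table can be quadratic in $n$, and analysts of biobank data respond by subsampling it or by rounding the failure times. We prove that neither is needed. For spline coefficients with $p$ parameters in total, the full-data partial likelihood can be maximized to any accuracy in $np^2+p^4$ operations, up to logarithmic factors. The bound holds for every dataset, with delayed entry, and without assumptions on conditioning or on the hazard ratios. For $d$ arbitrary functions of time, the exponent of $n$ is arbitrarily close to $2-2/(\lceil d/2\rceil+1)$, which equals $1$ for $d\le 2$ and $4/3$ for $d=3,4$. For $d\ge3$, a smaller exponent would improve long-standing bounds in computational geometry, even if only one digit of the estimator were required. The main tool is a partition of any nonnegative low-rank matrix into nearly constant rectangles. We also show that optimally subsampling a fixed number of pseudo-observations per failure can be inconsistent.

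**Keywords:** Big data; Computational complexity; Delayed entry; Partial likelihood; Pseudo-observations; Time-dependent coefficients.

## 1 Introduction

The partial likelihood of Cox (1972) contains one sum over the risk set for each failure. With time-fixed effects, consecutive sums differ only by the subjects who enter or leave, so one pass through the data gives them all. This shortcut is lost when a coefficient depends on time, because every relative risk changes from one failure to the next. The usual remedy splits each subject at every failure time (Therneau et al., 2017). With $n$ subjects and $n_e$ failures, it creates up to $nn_e$ pseudo-observations.

Keret and Gorfine (2020) met this obstacle in the UK Biobank. One coefficient of the form $\beta\ln t$ expanded about 500,000 rows to 33 million, even after the failure times were rounded. They proposed keeping the failures and sampling the censored pseudo-observations with optimal probabilities. This shortens the fit, but it loses some efficiency, and computing the probabilities still requires the whole table.

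We ask whether the full-data estimator can be computed without the table. For spline and single-function coefficients it can, at essentially the cost of one Newton step in an ordinary Cox model with the same number of parameters. We then determine how far this extends to arbitrary functions of time.

### 1.1 Related Work

Most scalable methods replace the estimator. They include nested case-control sampling (Goldstein and Langholz, 1992), optimal subsampling (Keret and Gorfine, 2020; Agassi et al., 2024) and moment-assisted subsampling (Su and Wang, 2025). The last of these papers lists $O(n^2\log n)$ as the full-data cost with time-dependent covariates. Perperoglou et al. (2006) avoid storing the table but still visit every risk set. Iashchinskaia and Gladin (2026) approximate the full-data solution for time-fixed covariates, under boundedness and curvature conditions.

If the linear predictors lie in a short known range, the exponential can be replaced by a polynomial and the variables separated. This idea is classical in fast summation (Rokhlin, 1988), and Alman and Song (2023) applied it to the softmax attention matrix. Its cost grows polynomially with the range.

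The closest result without that restriction is due to Gupta et al. (2025), again for attention. They discard negligible terms, expand the remaining ones, and sum them by exact half-space range searching. We borrow the first two steps. In our notation their exponent is $2-1/(d+1)$, which is $3/2$ for a single function of time. Our gain comes from not searching exactly: terms near the cutoff may be kept or discarded, whichever is cheaper.

We use kinetic tournaments (Basch et al., 1999) and Clarkson's (1988) random sampling of polytopes, with the primal-dual alternation familiar from geometric algorithms. Lemma 3 is an analogue, for nonnegative low-rank matrices, of the well-separated pair decomposition of Callahan and Kosaraju (1995). Its cells resemble the Macbeath regions used by Arya et al. (2017).

### 1.2 Main Contributions

- For spline coefficients, we compute the full-data estimator and its information matrix in time nearly linear in $n$. Any number of covariates may have time-dependent effects. The accuracy and the magnitudes of the inputs enter only through their logarithms (Theorems 1 and 2).
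- The cost remains almost linear for two arbitrary functions of time, or for two covariates with arbitrary coefficient bases. For every fixed $d$, our exponent improves on that of Gupta et al. (2025).
- For $d\ge3$, the exponent matches the best we know for a basic half-space problem. We reduce that problem to computing one digit of the estimator (Theorem 3).
- We show that optimal subsampling of pseudo-observations can be inconsistent when the failure times are untied (Theorem 4).

### 1.3 Paper Outline

Section 2 contains the algorithms, the reduction and the comparison with subsampling. Section 3 treats common refinements of the model. Section 4 discusses limitations and open questions.

## 2 Methodology

### 2.1 Notation and Model Formulation

The data consist of $n$ rows $(L_i,T_i,\Delta_i,X_i)$, with entry time $L_i$, exit time $T_i>L_i$, failure indicator $\Delta_i$ and covariates $X_i\in\mathbb R^r$. Let $t_1\le\dots\le t_{n_e}$ be the failure times, $i_k$ the row failing at $t_k$, and $\mathcal R_k=\{i:L_i<t_k\le T_i\}$ the risk set. The *table* is the set $\{(k,i):i\in\mathcal R_k\}$.

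The hazard is $\lambda_0(t)\exp\{X^T\beta(t)\}$ with $\beta(t)=\Theta\phi(t)$. Here $\phi(t)\in\mathbb R^m$ is a known basis and $\Theta$ is an $r\times m$ matrix, any of whose entries may be fixed at zero. Put $p=rm$ and assume $p\le n$. Write $\phi_k=\phi(t_k)$ and

$$
\eta_{ki}=X_i^T\Theta\phi_k,\qquad S_k=\sum_{i\in\mathcal R_k}e^{\eta_{ki}},\qquad P_{ki}=I(i\in\mathcal R_k)\frac{e^{\eta_{ki}}}{S_k},\qquad \bar X_k=\sum_iP_{ki}X_i .
$$

With Breslow's convention for ties, the log partial likelihood, score and information are

$$
l(\Theta)=\sum_k(\eta_{ki_k}-\log S_k),\qquad U(\Theta)=\sum_k(X_{i_k}-\bar X_k)\phi_k^T, \tag{1}
$$

$$
\mathcal I(\Theta)=\sum_k\phi_k\phi_k^T\otimes\Big(\sum_iP_{ki}X_iX_i^T-\bar X_k\bar X_k^T\Big). \tag{2}
$$

### 2.2 Computing the Partial Likelihood

No probability model is needed. We assume A.1 and one of A.2 and A.3.

**A.1** Every input number is a multiple of $2^{-b}$ with absolute value at most $2^b$. This includes the entries of $\Theta$ when $\Theta$ is an input.

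**A.2 (Splines)** There are a real function $g$, a fixed degree $D$ and a partition of the line into at most $m$ intervals such that, while $g(t)$ lies in one interval, every component of $\phi(t)$ is a polynomial of degree at most $D$ in $g(t)$. The values $g(t_k)$, the knots and the polynomials are inputs.

**A.3 (Arbitrary functions)** The first component of $\phi$ equals $1$, and the vectors $\phi_k$ are otherwise arbitrary inputs. For a fixed $d\ge1$, either $m=d+1$, or only $d$ covariates have non-constant coefficients.

A.2 covers step functions, cubic splines in $t$ or $\ln t$, and $\beta_0+\beta_1g(t)$ for any function $g$. Under A.3,

$$
\eta_{ki}=u_i^T(1,x_k),\qquad u_i\in\mathbb R^{d+1},\quad x_k\in\mathbb R^d, \tag{3}
$$

and all the $u_i$ and $x_k$ can be computed in $O(np)$ operations.

For an accuracy $0<\varepsilon<1/2$, let $\omega=b+\log(n/\varepsilon)$, and write $\tilde O(x)$ for $x\,\omega^{O(1)}$. Fix any $\delta>0$ and set

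$$
\gamma=1\ \text{ under A.2},\qquad \gamma=2-\frac{2}{\lceil d/2\rceil+1}+\delta\ \text{ under A.3}.
$$

Implied constants depend only on $D$, or on $d$ and $\delta$. We count arithmetic operations and comparisons. Under A.2 the algorithms are deterministic. Under A.3 they are randomized, their output is always correct, and the bounds refer to expected cost.

**Theorem 1.** *For every dataset and every $\Theta$, the numbers $\log S_k$, $l(\Theta)$ and the entries of $U(\Theta)$ can be computed to within $\varepsilon$ in $\tilde O(n^\gamma p)$ operations. The entries of $\mathcal I(\Theta)$ can be computed to within $\varepsilon$ in $\tilde O(n^\gamma p^2)$ operations. All operands have $\omega^{O(1)}$ bits.*

The proof rests on three lemmas, for which we need two definitions.

A *trimming* with levels $1\le H\le H'$ consists of the maxima $z_k=\max_{i\in\mathcal R_k}\eta_{ki}$ and sets $\mathcal R_k'$ such that

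$$
\{i\in\mathcal R_k:z_k-\eta_{ki}\le H\}\subseteq\mathcal R_k'\subseteq\{i\in\mathcal R_k:z_k-\eta_{ki}\le H'\}. \tag{4}
$$

The sets are stored implicitly. The *summation cost* of a trimming is the number of operations needed to obtain all the sums $\sum_{i\in\mathcal R_k'}y_i$ from a vector $y$.

A *rectangle* is a product $Q\times F$ of a set of failures and a set of rows, and its *size* is $|Q|+|F|$. Place the failures, in time order, at the leaves of a balanced binary tree. The failures for which a row is at risk form an interval, which is a disjoint union of $O(\log n)$ subtrees. Assign the row to those subtrees. This partitions the table into rectangles of total size $O(n\log n)$, which we call *blocks*.

**Lemma 1.** *Suppose a trimming has summation cost $\tau$, $H'=\omega^{O(1)}$ and $\zeta:=ne^{-H}\le1/2$. Let $y$ have entries of $O(\omega)$ bits. Under A.3, or under A.2 with one polynomial piece, $\tilde O(n+\tau)$ operations give every $\log S_k$ to within $3\zeta$ and every $(Py)_k$ to within $5\zeta\|y\|_\infty$. The representation (3), or the polynomial of each row, is taken as given.*

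*Proof.* Let $E_J$ be the Taylor polynomial of the exponential of degree $J=\lceil8H'\rceil$. On $[-H',0]$ its error is at most

$$
\frac{(H')^{J+1}}{(J+1)!}\le\Big(\frac{eH'}{J+1}\Big)^{J+1}\le e^{-H}.
$$

Define

$$
w_{ki}=I(i\in\mathcal R_k)e^{\eta_{ki}-z_k},\qquad W_{ki}=I(i\in\mathcal R_k')E_J(\eta_{ki}-z_k).
$$

By (4), $\sum_i|W_{ki}-w_{ki}|\le\zeta$. Let $\sigma_k$ and $\sigma_k'$ be the sums of $w_{ki}$ and $W_{ki}$ over $i$. Then $\sigma_k\ge1$ and $\sigma_k'\ge1/2$, so

$$
|\log\sigma_k'-\log\sigma_k|\le2\zeta,\qquad \sum_i\Big|\frac{W_{ki}}{\sigma_k'}-P_{ki}\Big|\le\frac{2\zeta}{\sigma_k'}\le4\zeta .
$$

Since $\log S_k=z_k+\log\sigma_k$, it suffices to multiply $W$ by $y$ and by the vector of ones.

The expression $E_J(\eta_{ki}-z_k)$ is a polynomial of degree $O(J)$ in $(z_k,g(t_k))$ under A.2, and in $(z_k,x_k)$ under A.3. Its coefficients depend only on $i$. It therefore equals $\sum_\alpha M_{k\alpha}c_{i\alpha}$, with $\omega^{O(1)}$ monomials $M_{k\alpha}$, and

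$$
(Wy)_k=\sum_\alpha M_{k\alpha}\sum_{i\in\mathcal R_k'}c_{i\alpha}y_i .
$$

Each $\alpha$ requires one trimmed summation. After multiplication by $J!$ and a power of two, all the numbers are integers of $\omega^{O(1)}$ bits, so this computation is exact. The final divisions and logarithms are performed to within $\zeta\|y\|_\infty$ and $\zeta$, respectively. ∎

The next lemma constructs a cheap trimming for splines. It uses the following consequence of Szemerédi (1974). Consider a sequence on $N$ symbols with no two adjacent terms equal, whose alternating subsequences $i,j,i,j,\dots$ have length bounded by a constant. Then the sequence has length $O(N\log 2N)$.

**Lemma 2.** *Suppose $\eta_{ki}=\eta_i(g(t_k))$ for given polynomials $\eta_i$ of degree at most $D$. For an integer $H=O(\omega)$, a trimming with $H'=H(1+\lceil\log_2n\rceil)$ and summation cost $\tilde O(n)$ can be constructed in $\tilde O(n)$ operations.*

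*Proof.* Fix a block $Q\times F$, sort $Q$ by $x=g(t_k)$, and place $F$ at the leaves of a balanced binary tree. For a node $v$, let $M_v(x)$ be the largest $\eta_i(x)$ below $v$. The row attaining it, with ties going to the smallest index, is the *leader* of $v$. A node $v$ with sibling $v'$ is *open* at $x$ if

$$
M_v(x)+H\ge M_{v'}(x).
$$

A row is *retained* at $x$ if every non-root node on its path to the root is open.

If $\eta_i(x)\ge M_{\rm root}(x)-H$, then every node on that path is open. Conversely, the maximum increases by at most $H$ from an open node to its parent. A retained row therefore satisfies $\eta_i(x)\ge M_{\rm root}(x)-H\lceil\log_2n\rceil$.

Now $z_k$ is the largest root value among the blocks containing failure $k$. Let $\mathcal R_k'$ consist of the retained rows of those blocks whose root value is at least $z_k-H$. Then (4) holds.

We next count changes as $x$ runs through $Q$. The truth value of $\eta_i(x)\ge\eta_j(x)$ changes at most $2D$ times. By Szemerédi's bound, a node with $N$ leaves changes its leader $O(N\log2N)$ times.

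Whether $v$ is open is also determined by a leader. Take the rows below its parent, add $H$ to those below $v$, and give the latter priority in ties. Then $v$ is open exactly when the leader of this family lies below $v$, so the same bound applies. Summing over the tree gives $O(|F|\log^2n)$ changes of leader or of status.

These changes are found from the leaves upward. At each node, merge the children's lists of runs with a constant leader. On a common run, with leaders $i$ and $j$, only the signs of $\eta_i-\eta_j$ and $\eta_i-\eta_j\pm H$ matter. Their changes among the sorted points are located in $O(\log n)$ operations by bisection with Sturm sequences.

To sum a vector $y$, sweep through $Q$. Store $y_i$ at leaf $i$, and store at each internal node the sum of the values at its open children. The root then holds the sum over retained rows, and a change of status requires updating $O(\log n)$ ancestors. Construction and summation each cost $O((|Q|+|F|)\log^3n)$ per block. Summing over the blocks proves the lemma. ∎

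For arbitrary functions of time, no ordering of the failures need have few sign changes. We use instead that the matrix $(z_k-\eta_{ki})$ has low rank and is nonnegative on every block.

**Lemma 3.** *Fix $\rho\ge3$ and $\delta>0$, and let $h=\lfloor(\rho-1)/2\rfloor$. Let $v_k$, $k\in Q$, and $w_i$, $i\in F$, be vectors in $\mathbb Z^\rho$ with entries of at most $B\ge2$ bits. Suppose $|Q|,|F|\le N$ and $v_k^Tw_i\ge0$ for all pairs. Then $Q\times F$ can be partitioned into rectangles, each carrying an integer label $a\ge0$ such that*

$$
a\le v_k^Tw_i\le4a\quad\text{throughout the rectangle.}
$$

*The total size of the rectangles and the expected cost of finding them are at most $N^{2h/(h+1)+\delta}B^{O(1)}$.*

*Proof.* Constants denoted by $c$ depend only on $\rho$. Let $s$ be a large constant, chosen at the end.

*Sampling.* Draw $s$ indices from $F$ independently and uniformly. For each closed orthant $O$, form the pointed cone

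$$
C_O=\{v\in O: v^Tw_i\ge0\text{ for every drawn }i\}.
$$

By nonnegativity, each $v_k$ lies in one of these cones. For a generator $e$ of an extreme ray, define its conflict set $F(e)=\{i\in F:e^Tw_i<0\}$.

An extreme ray lies on a line determined by $\rho-1$ of the $s$ drawn hyperplanes and the $\rho$ coordinate hyperplanes. Given the draws that determine the line, all the other draws must avoid the conflict set of the ray. The probability that some extreme ray has $|F(e)|>\alpha|F|$ is therefore at most

$$
2(s+\rho)^{\rho-1}e^{-\alpha(s-\rho)}.
$$

For $\alpha=4\rho(\log s)/s$ and large $s$, this is below $1/2$. We redraw until all the conflict sets have at most $\alpha|F|$ elements.

*Covering.* A polytope of dimension at most $\rho-1$, defined by $s+\rho$ inequalities, is a union of $O(s^h)$ simplices spanned by its vertices. For simple polytopes this is the bottom-vertex triangulation combined with the upper bound theorem (Clarkson, 1988). The general case follows by relaxing the inequalities generically, passing to the limit, and splitting degenerate simplices by Carathéodory's theorem.

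Apply this to each $C_O\cap\{\|v\|_1=1\}$. The $v_k$ are then covered by at most $cs^h$ cones $\sigma$, each generated by linearly independent extreme rays. Since $s$ is constant, exhaustive search finds such a cover in $O(|Q|)$ operations. Assign each $k$ to one cone containing $v_k$. Let $Q_\sigma$ be the set assigned to $\sigma$, and let $F_\sigma$ be the union of the conflict sets of its generators. Then $|F_\sigma|\le c|F|(\log s)/s$.

*Rounding.* Fix $\sigma$, with integer generators $e_j$ of $O(B)$ bits. For $k\in Q_\sigma$, write

$$
v_k=\sum_j\lambda_{kj}e_j,\qquad\lambda_{kj}\ge0 .
$$

By Cramer's rule, each nonzero $\lambda_{kj}$ lies between $2^{-O(B)}$ and $2^{O(B)}$. Round each nonzero coefficient down to a power of two, and call the resulting vector $\bar v_k$. At most $O(B^\rho)$ distinct vectors occur.

If $i\notin F_\sigma$, every $e_j^Tw_i$ is nonnegative. There is thus no cancellation, and

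$$
\bar v_k^Tw_i\le v_k^Tw_i\le2\,\bar v_k^Tw_i . \tag{5}
$$

Group $Q_\sigma$ by the value $\bar v$ of $\bar v_k$. For each group, split $F\setminus F_\sigma$ according to the number $a'$ obtained by rounding $\bar v^Tw_i$ down to a power of two, with zero kept as zero. There are $O(B)$ such numbers. By (5), $a'\le v_k^Tw_i\le4a'$ on each resulting rectangle. The entries are integers, so $\lceil a'\rceil$ is a valid label. These rectangles have total size and cost $(|Q|+|F|)B^{O(1)}$.

*Recursion.* Only the sets $Q_\sigma\times F_\sigma$ remain. Split each $Q_\sigma$ into as few parts as possible with at most $\lceil|Q|/s^h\rceil$ elements each. This leaves at most $cs^h$ rectangles, with sides at most $\lceil|Q|/s^h\rceil$ and $c|F|(\log s)/s$.

The hypothesis is symmetric in the two families, so we apply the same procedure to each remaining rectangle with their roles exchanged. If $N\ge s^{h+1}$, the two rounds leave at most $cs^{2h}$ rectangles, with both sides at most $cN(\log s)/s^{h+1}$. If $N<s^{h+1}$, we use single entries as rectangles. The total size and the expected cost thus satisfy

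$$
T(N)\le cs^{2h}\,T\Big(\frac{cN\log s}{s^{h+1}}\Big)+NB^{O(1)} .
$$

Put $\kappa=2h/(h+1)+\delta>1$, and choose $s$ so large that

$$
cs^{2h}\Big(\frac{c\log s}{s^{h+1}}\Big)^{\kappa}=c^{1+\kappa}(\log s)^\kappa s^{-\delta(h+1)}\le\frac12 .
$$

Induction gives $T(N)\le N^\kappa B^{O(1)}$. ∎

*Proof of Theorem 1.* Take $H=\lceil C\omega\rceil$ for a sufficiently large constant $C$.

Under A.2, treat the failures in each polynomial piece as a separate problem. The polynomials of all rows on all pieces cost $O(np)$ operations. By Lemmas 1 and 2, one multiplication by $P$ costs $\tilde O(nm)$.

Under A.3, we first find the maxima. Suppose $z_k$ is a multiple of $2^{-4b}$ and an upper bound for $\max_{i\in\mathcal R_k}\eta_{ki}$. A common value $2^{O(\omega)}$ will do at the start. By (3), the integer vectors

$$
v_k=\big(2^{4b}z_k,\ 2^{2b}(1,x_k)\big),\qquad w_i=\big(1,\ -2^{2b}u_i\big)
$$

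satisfy $v_k^Tw_i=2^{4b}(z_k-\eta_{ki})\ge0$ on each block. Apply Lemma 3 to every block with $\rho=d+2$, so that $h=\lceil d/2\rceil$. The total cost is $\tilde O(n^\gamma)$.

Let $a_k$ be the smallest label of a rectangle containing failure $k$. Then

$$
a_k\le\min_{i\in\mathcal R_k}v_k^Tw_i\le4a_k .
$$

Replacing $z_k$ by $z_k-2^{-4b}a_k$ keeps it an upper bound and reduces this integer minimum to at most three quarters of its value. After $O(\omega)$ rounds, every $z_k$ equals the exact maximum.

Apply Lemma 3 once more, and keep the rectangles with label at most $2^{4b}H$. Their union satisfies (4) with $H'=4H$. To sum $y$, add its entries over the rows of each kept rectangle, and add the result to each failure of that rectangle. The summation cost is $\tilde O(n^\gamma)$. By Lemma 1, so is the cost of multiplying by $P$.

In both cases, (1) requires $r$ multiplications by $P$ and $O(np)$ further operations. Formula (2) requires $r^2$ more multiplications and $O(np^2)$ further operations. These formulas magnify the errors in Lemma 1 by at most $2^{O(\omega)}$, so the final errors are below $\varepsilon$ when $C$ is large enough. ∎

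### 2.3 Computing the Estimator

Let $\mathcal B$ be the box in which every free entry of $\Theta$ has absolute value at most $2^b$.

**Theorem 2.** *For every dataset, a point $\tilde\Theta\in\mathcal B$ satisfying*

$$
l(\tilde\Theta)\ge\max_{\mathcal B}l-\varepsilon
$$

*can be computed in $\tilde O(n^\gamma p^2+p^4)$ operations. The same bound covers $\mathcal I(\tilde\Theta)$ and the logarithms of the Breslow increments $1/S_k$, each to within $\varepsilon$.*

*Proof.* Regard the free entries of $\Theta$ as a vector, of length $p'\le p$. We use the cutting-plane method of Vaidya (1996), which proposes points $\Theta_j$ and receives nonzero vectors $g_j$. After $O(p\log(2p/\alpha))$ queries, with $O(p^3)$ further arithmetic operations per query, the set

$$
\{\Theta\in\mathcal B: g_j^T(\Theta-\Theta_j)\ge0\text{ for all }j\}
$$

has volume less than $\alpha^{p'}\operatorname{vol}(\mathcal B)$. A query outside $\mathcal B$ is answered with a violated face of the box, which removes no point of $\mathcal B$.

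On $\mathcal B$, the concave function $l$ and its first two derivatives are bounded by $2^{O(\omega)}$. For a query $\Theta_j\in\mathcal B$, round it to a point $\Theta_j'\in\mathcal B$ with $O(\omega)$ bits, and let $g_j$ be the score computed there by Theorem 1. With $O(\omega)$ bits of accuracy, each of the following is at most $\varepsilon/5$:

- the difference $|l(\Theta_j')-l(\Theta_j)|$;
- the error in the computed value of $l(\Theta_j')$;
- the quantity $|\{g_j-U(\Theta_j)\}^T(\Theta-\Theta_j)|$, for every $\Theta\in\mathcal B$.

If some $g_j=0$, stop. Return the $\Theta_j'$ with the largest computed likelihood.

Let $\hat\Theta$ maximize $l$ on $\mathcal B$. Choose $\alpha=2^{-O(\omega)}$ so that, by concavity, $l\ge l(\hat\Theta)-\varepsilon/5$ on $\hat\Theta+\alpha(\mathcal B-\hat\Theta)$. This set has volume $\alpha^{p'}\operatorname{vol}(\mathcal B)$. It therefore contains a point $\Theta$ with $g_j^T(\Theta-\Theta_j)\le0$ for some query $\Theta_j\in\mathcal B$. The same is trivially true if the method stopped early. Concavity gives

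$$
l(\Theta_j)\ge l(\Theta)-U(\Theta_j)^T(\Theta-\Theta_j)\ge l(\hat\Theta)-2\varepsilon/5 .
$$

Rounding and the final comparison lose at most $3\varepsilon/5$ more. There are $\tilde O(p)$ queries, each costing $\tilde O(n^\gamma p+p^3)$. A last application of Theorem 1 gives the remaining outputs. ∎

Accuracy in $l$ gives accuracy in the coefficients. Along a unit direction, $-l''$ is a sum of variances and $-l'''$ is the sum of the corresponding third central moments. Hence $|l'''|\le C_0|l''|$ with $C_0=2^{O(b+\log n)}$. If $\hat\Theta$ is interior and the information for the free entries has smallest eigenvalue $\lambda>0$ there, it follows that

$$
l(\hat\Theta)-l(\Theta)\ge\frac\lambda4\min\Big\{\|\Theta-\hat\Theta\|_2,\frac1{2C_0}\Big\}^2 .
$$

Poor conditioning thus affects the cost only through $\log(1/\lambda)$.

### 2.4 Optimality of the Exponents

Consider the following problem $(H_d)$. Given integer vectors $u_1,\dots,u_n\in\mathbb Z^{d+1}$ and $x_1,\dots,x_n\in\mathbb Z^d$, and integers $z_1,\dots,z_n$, all with $b$-bit entries, decide whether $u_i^T(1,x_k)>z_k$ for some pair $(i,k)$.

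This is the off-line half-space emptiness problem in dimension $d+1$. The best exponent we know for it is $2-2/(\lceil d/2\rceil+1)$ (Matoušek, 1992), the same as in Theorem 2.

**Theorem 3.** *An instance of $(H_d)$ can be converted, in time $n\cdot\mathrm{poly}(d,b,\log n)$, into a dataset satisfying A.3 with $2n+O(d^2)$ rows, $r=m=d+1$, and entries of $O(b+\log nd)$ bits. Its partial likelihood has a unique finite maximizer. Every $\Theta$ with $l(\Theta)\ge\max l-0.01$ has first entry $\Theta_{00}\le0.2$ if the answer is yes, and $\Theta_{00}>0.3$ if the answer is no.*

*Proof.* Put $\phi_k=(1,x_k)$, and replace $u_i$ by $2u_i$ and $z_k$ by $2z_k+1$. The answer is yes if some $u_i^T\phi_k-z_k\ge1$. Otherwise all these numbers are at most $-1$.

Let $e_0,\dots,e_d$ be the standard basis, $G=n\log(n+1)+3$, and $\Gamma=\max_{i,k}\|u_i-z_ke_0\|_1\|\phi_k\|_1$. Using the bound on the input size, choose an integer $K\ge\max\{10(G+2),2\Gamma\}$ with $O(b+\log nd)$ bits. The dataset has three parts.

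First, $n$ censored rows with covariates $Ku_i$ are at risk on $(0,n]$. For each $k$, a row with covariate $Kz_ke_0$ enters at time $k-1$ and fails at time $k$, where the basis equals $\phi_k$. This part contributes

$$
l_1(\Theta)=-\sum_k\log\Big[1+\sum_i\exp\{K(u_i-z_ke_0)^T\Theta\phi_k\}\Big].
$$

The other parts consist of two-row risk sets on separate intervals after time $n$. If a row with covariate $0$ fails while a row with covariate $y$ is at risk, and the basis equals $\phi$, the contribution is $-\log(1+e^{y^T\Theta\phi})$. Denote this risk set by $[y,\phi]$.

Second, include both $[K^2y,\phi]$ and $[-K^2y,\phi]$ for each of the following pairs $(y,\phi)$, where $i,j\ge1$ and $i\ne j$:

$$
(e_j,\,e_0),\qquad(e_i,\,e_0+e_j),\qquad(e_0-e_j,\,e_0+e_j),\qquad(e_0+e_j,\,e_0-e_j).
$$

Apart from a constant, which we drop from $l$, they contribute

$$
l_2(\Theta)=-\sum_{(y,\phi)}2\log\cosh(K^2y^T\Theta\phi/2).
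$$

This vanishes on multiples of the identity matrix $\mathrm{Id}$. Moreover, if every $|y^T\Theta\phi|\le\xi$, then adding and subtracting the listed forms shows that every entry of $\Theta-\Theta_{00}\mathrm{Id}$ has absolute value at most $2\xi$.

Third, include $[-e_0,e_0]$ twice and $[e_0,e_0]$ once. With $c=\Theta_{00}$, they contribute

$$
l_3(c)=2c-3\log(1+e^c),
$$

which is maximized at $c=\log2$.

Every term in $l_1$, $l_2$ and $l_3$ is concave and nonpositive. The sum $l_2+l_3$ is strictly concave and tends to $-\infty$ as $\|\Theta\|\to\infty$. Hence $l$ has a unique finite maximizer. Let $l(\Theta)\ge\max l-0.01$.

If the answer is no, then $l_1\{(\log2)\mathrm{Id}\}\ge-n^22^{-K}\ge-0.01$. Thus $l_3(c)\ge l(\Theta)\ge l_3(\log2)-0.02$. Since $l_3(\log2)-l_3(0.3)>0.05$, we obtain $c>0.3$.

If the answer is yes, use $l(\Theta)\ge l(0)-0.01\ge-G$, which bounds every term from below by $-G$. Because $2\log\cosh(x/2)\ge|x|-2$, we may take $\xi=(G+2)/K^2$. For a pair with $u_i^T\phi_k-z_k\ge1$, the corresponding term of $l_1$ gives $K(u_i-z_ke_0)^T\Theta\phi_k\le G$. Therefore

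$$
c\,(u_i^T\phi_k-z_k)\le\frac GK+\frac{2\Gamma(G+2)}{K^2}\le0.2,
$$

and so $c\le0.2$. ∎

Standard liftings (see Erickson, 1995) give three consequences.

- **Three functions of time.** The inequality $\|a_i-x_k\|^2<R$ is equivalent to $2a_i^Tx_k-\|a_i\|^2>\|x_k\|^2-R$. Fitting the model is thus as hard as finding the closest pair between two sets of integer points in $\mathbb R^3$. The known exponent for that problem is $4/3$ (Agarwal et al., 1991).
- **Four functions of time.** For integers, $y=ax+c$ is equivalent to $-c^2-2acx-a^2x^2+2cy+2axy>y^2-1$. Fitting the model is thus as hard as Hopcroft's point-line incidence problem with integer data. Its known exponent is also $4/3$ (Chan and Zheng, 2022).
- **Many functions of time.** Chen (2018) proved, under the strong exponential time hypothesis, that finding the maximum inner product between two sets of $n$ integer vectors with $O(\log n)$-bit entries needs time $n^{2-o(1)}$, already in dimension $2^{O(\log^*n)}$. Binary search reduces this problem to $(H_d)$. Under that hypothesis, no algorithm fits all such models in time $n^{2-c}\omega^{O(d)}$ with a fixed $c>0$.

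### 2.5 Comparison with Subsampling of Pseudo-Observations

One might hope that subsampling the table gives an adequate substitute for the full-data estimator. Sections 3.2 and 3.4 of Keret and Gorfine (2020) propose this, and their design takes the subsample size $q$ proportional to $n_e$. With untied failure times, however, each risk set then receives only a bounded number of sampled rows on average.

Let $X_i$ be independent Bernoulli($\pi$) variables with $0<\pi<1/2$. Let the failure times be independent and identically distributed, continuous, and independent of the $X_i$. There is no delayed entry, and censoring occurs at a fixed time, with failure probability in $(0,1)$. Fit the coefficient $\theta f(t)$, where $f$ is bounded above and below by positive constants. The true value is $\theta=0$.

Split the data at every failure. Draw $q=\lfloor\mu n_e\rfloor$ censored pseudo-observations with replacement, using the optimal probabilities of Keret and Gorfine at the true value. Their A-optimal and L-optimal probabilities coincide here. Give the draws inverse probability weights and the failures weight one.

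**Theorem 4.** *For every fixed $\mu>0$ there is $c>0$ such that, with probability tending to one, the weighted score has no root in $[-c,c]$.*

*Proof.* Write $f_k=f(t_k)$, let $\bar f$ be the average of the $f_k$, and let $\pi_k$ be the mean of $X$ in $\mathcal R_k$. Almost surely, $|\mathcal R_k|$ is of order $n$ and $\pi_k\to\pi$, uniformly in $k$. Condition on the data.

The sampling probability of $(k,i)$ is proportional to $f_k|X_i-\pi_k|/|\mathcal R_k|$. Within $\mathcal R_k$, these numbers sum to $f_k\{\pi_k(1-\pi_k)+O(1/n)\}$ over the censored rows of either type. Let $A_k$ and $B_k$ count the draws from $\mathcal R_k$ with $X=1$ and $X=0$. Uniformly in $k$, their joint law is within $o(1)$, in total variation, of two independent Poisson variables with common mean $\mu_k=\mu f_k/(2\bar f)$.

The weights of the two types are of order $n$ and have ratio $\pi_k:(1-\pi_k)$. The $k$th term of the weighted score $U^*(0)$ is zero if $A_k+B_k=0$. Otherwise it equals

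$$
f_k\{X_{i_k}-\psi(A_k,B_k)\}+o(1),\qquad\psi(A,B)=\frac{\pi A}{\pi A+(1-\pi)B}.
$$

A direct calculation gives

$$
\psi(A,B)+\psi(B,A)-2\pi=\frac{\pi(1-\pi)(1-2\pi)(A-B)^2}{\{\pi A+(1-\pi)B\}\{\pi B+(1-\pi)A\}} .
$$

The Poisson pair is exchangeable, and the $\mu_k$ stay in a compact subset of $(0,\infty)$. The expectation of $(\psi-\pi)I(A+B>0)$ is therefore bounded below by a positive constant. For some $c_1>0$ and all large $n$,

$$
E\{U^*(0)\mid\text{data}\}\le\sum_kf_k(1-e^{-2\mu_k})(X_{i_k}-\pi)-c_1n_e .
$$

The sum is $O_P(\sqrt n)$, because the $X_{i_k}$ are independent Bernoulli($\pi$) variables given the failure times. Changing one draw alters at most two bounded terms, so the Efron–Stein inequality gives $\operatorname{Var}\{U^*(0)\mid\text{data}\}=O(q)$. Hence $U^*(0)\le-c_1n_e/2$ with probability tending to one. Finally, $|dU^*/d\theta|\le n_e\sup f^2/4$ for all $\theta$, which proves the claim. ∎

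Theorem 4 does not concern the sampling of whole subjects. Nor does it show that the reported UK Biobank estimates are materially biased, since rounding and large $q/n_e$ gave many sampled rows per risk set there.

## 3 Cox Model Refinements

### 3.1 Time-Dependent Covariates

A piecewise-constant covariate is represented by one row per change, which Section 2 already allows. Thus $n$ counts the recorded rows, before any splitting at failure times.

Under A.2, the covariates within a row may also be polynomials of fixed degree in $g(t)$. The predictors remain polynomials, so Lemma 2 applies. The moments in (1) and (2) are obtained by multiplying $P$ by each polynomial coefficient separately.

### 3.2 Stratified Analysis and Ties

In a stratified model, the blocks are formed within each stratum, and their total size remains $O(n\log n)$.

For Efron's treatment of $e$ tied failures, one subtracts from $S_k$ a fraction at most $(e-1)/e$ of the sum over the failing rows. That sum is computed directly. The result is at least $S_k/e$, so errors grow by at most a power of $n$, which is absorbed in $\omega$.

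## 4 Discussion and Future Research

For spline coefficients, and for up to two arbitrary functions of time, the full-data Cox estimator can be computed without forming the pseudo-observation table. Existing inference for that estimator applies unchanged, with no subsample size to choose and no rounding of failure times.

### 4.1 Practical Considerations

Our results are operation counts, and we have not implemented the algorithms. The logarithmic factors under A.3 are large.

When the predictors vary little, no trimming is needed and the classical expansion suffices. For example, take ages between 40 and 80 and a term $c_i\ln t$ with $|c_i|\le1.4$. After centering $\ln t$, this term is at most $1/2$ in absolute value. Thirteen running sums then give every $S_k$ with relative truncation error below $10^{-13}$.

Lemmas 2 and 3 extend the guarantee to all data, including data with extreme covariates or nearly monotone likelihoods. For fixed $d$, the instances in Theorem 3 owe their difficulty to extreme hazard ratios.

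### 4.2 Future Research

- Lemmas 1 and 3 do not use the constant coordinate in (3). They therefore apply to softmax attention in any fixed dimension $D_0\ge2$, with exponent $2-2/(\lfloor D_0/2\rfloor+1)+\delta$. Other likelihoods with low-rank exponential sums may benefit as well.
- Theorem 3 gives conditional lower bounds. The exponent of Lemma 3 is unconditionally optimal for $\rho=6$. Take the entries $(y-ax-c)^2$ for the classical grid of $N$ points and $N$ lines with order $N^{4/3}$ incidences. A rectangle containing a zero is identically zero, so one of its sides is a singleton, and the total size is at least the number of incidences. We do not know whether the exponent is optimal for $\rho=5$ or $\rho\ge7$.
- It would be useful to reduce $np^2$ to $np$ in Theorem 2, and to find a version of the trimming method that is stable in ordinary floating-point arithmetic.
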